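# Learning Latent Rankings without Separability: How Many Comparisons per User?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the mixed membership ranking model of Ding, Ishwar and Saligrama without assuming separable or linearly independent rankings, and without a parametric prior. We assume instead that the latent rankings are at normalized Kendall distance at least $\Delta$ from each other, and that each receives weight at least $1-\Delta/32$ from at least a $\gamma$ fraction of the users. Let $L=\ln(2/\gamma)$. We recover all the rankings exactly from $O(L/\Delta)$ random comparisons per user, with polynomially many users and in polynomial time. The algorithm works with any $N\ge 200L/\sqrt\Delta$ comparisons per user, at an extra cost factor $\exp(O(L^2/(\Delta N)))$. Both the threshold on $N$ and this exponent are optimal up to constants for uniformly sampled pairs, when $\gamma\le\Delta/2\le1/16$ and there are at least $2/\Delta$ items. If the learner chooses the pairs, the upper bound holds for any $K$ distinct rankings, with $1/K$ in place of $\Delta$.

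## 1 Introduction

Ding, Ishwar and Saligrama (2015a), denoted by DIS, proposed to treat users as documents, pairwise comparisons as words, and $K$ shared rankings as topics. Each user mixes the rankings in her own proportions, so she may contradict herself. The aim is to learn the rankings from many users who each make only a few comparisons.

The guarantee of DIS requires *separability*: each ranking must order some pair differently from all the others. Among $K$ uniformly random rankings of $Q$ items this has probability at most $Q^22^{-K}$. It therefore typically fails once $K$ passes $2\log_2Q$, even though the rankings are far apart.

We place the structural condition on the users instead. We ask that each ranking have a small, unlabeled group of nearly loyal followers. The remaining users may mix the rankings in any way. With long user records one could identify the loyal users individually and read off their rankings. The question is how short the records can be.

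Our answer has three regimes. Let $\Delta$ be the spacing of the rankings, let $\gamma$ be the fraction of users giving each ranking weight at least $1-\Delta/32$, and let $L=\ln(2/\gamma)$.

| Comparisons per user | Users needed in the worst case |
|---|---|
| $N\le L/(15\sqrt\Delta)$ | no finite number suffices |
| $N\ge 200L/\sqrt\Delta$ | $\exp(\Theta(L^2/(\Delta N)))$, up to polynomial factors |
| $N\ge 200L/\Delta$ | polynomially many |

The upper bounds (Theorem 1) hold for every distribution of pairs. They are polynomial in the inverse of its smallest probability, and the running time is polynomial in the number of users. The lower bounds (Theorem 3) are for uniform pairs, with $\gamma\le\Delta/2\le 1/16$ and $Q\ge2/\Delta$.

For constant $\Delta$ and $\gamma=K^{-O(1)}$, this gives polynomial-time learning from $O(\log K)$ random comparisons per user. The number of rankings may far exceed the number of item pairs.

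A second contribution concerns arbitrary distinct rankings when the learner chooses the pairs. Here $1/K$ replaces $\Delta$ (Theorems 2 and 3). For $K\le Q$ and inverse-polynomial $\gamma\le1/(2K)$, identification takes $\Theta(\sqrt K\log K)$ comparisons per user, and polynomial sample complexity takes $\Theta(K\log K)$. When every user follows a single ranking, $\lfloor\log_2K\rfloor+1$ comparisons identify the rankings (Mao and Wu, 2022). Mixed users with an unknown prior thus raise the required record length exponentially.

## 2 Related Work

Farias et al. (2009) recover sparse distributions over rankings under a signature condition. DIS allow mixed users under separability, and Ding et al. (2015b) treat approximately separable Mallows components. Oh and Shah (2014) and Mao and Wu (2022) assign each user to a single component. Aiyer and Shao (2026) study how many repeated comparisons are needed to recover one population-level ranking from heterogeneous users.

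Our assumptions and those of DIS are incomparable. For separable rankings, DIS need only two comparisons per user and a prior with full-rank second moment.

**Table 1: Closely related guarantees.**

| Method | Rankings or topics | Prior | Comparisons per user |
|---|---|---|---|
| DIS | separable | full-rank second moment | 2 |
| Anandkumar et al. (2012) | linearly independent | Dirichlet | 3 |
| Mao and Wu (2022) | distinct | on the vertices | $\lfloor\log_2K\rfloor+1$, given exact marginals |
| Bhattacharyya and Kannan (2020) | robustly independent | mass near each vertex | $\mathrm{poly}(K)$ |
| This paper | $\Delta$-spaced | mass near each vertex | $O(L/\Delta)$ |

**Relation to topic modeling:** Nearly pure documents are used by Bansal et al. (2014), together with catchwords, and by Bhattacharyya and Kannan (2020), whose noise condition calls for long documents. Li et al. (2015) allow arbitrary priors, with documents of length $\mathrm{poly}(K)$ and a sample size exponential in $K$. Do et al. (2025) handle dependent topics by reducing Dirichlet models to finite mixtures. We know of no earlier polynomial-time guarantee combining a nonparametric mixed membership prior, dependent rankings and logarithmic record length.

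**Relation to moment methods:** We compress high-order tensors one factor at a time. This idea is due to Liu and Li (2022) and was developed by Diakonikolas and Kane (2024). Their tensors have low rank because they come from finitely many components. Ours need not have low rank, and we use a trace bound instead.

Several other ingredients have precedents:

- Near block-diagonality of kernel operators underlies spectral clustering (Schiebinger et al., 2015).
- Extending partial patterns one coordinate at a time follows Dvir et al. (2012) and Mao and Wu (2022).
- The approximation of monomials is that of Newman and Rivlin (1976), in the form given by Sachdeva and Vishnoi (2014).
- The lower bound uses Chebyshev moment matching, as do Wu and Yang (2019) and Vinayak et al. (2019).

Section 3 gives the model and Section 4 its geometry. Section 5 presents the algorithm and its guarantees, and Section 6 the lower bounds. The longer proofs are in the supplementary material.

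## 3 The Generative Model

Let $\sigma^1,\dots,\sigma^K$ be rankings of $Q$ items. Let $\mu$ be a distribution on a known set $\mathcal E$ of unordered pairs, with all probabilities at least $\mu_{\min}>0$. Except in the proof of Theorem 2, $\mathcal E$ is the set of all pairs.

A *word* is an ordered pair $w=(i,j)$ with $\{i,j\}\in\mathcal E$, and we write $\mu_w=\mu_{\{i,j\}}$. There are $W=2|\mathcal E|\le2/\mu_{\min}$ words. The $W\times K$ ranking matrix $\boldsymbol\sigma$ has $\sigma_{w,k}=1$ if $\sigma^k$ prefers $i$ to $j$, and $0$ otherwise. In the first case we say that $\sigma^k$ *agrees* with $w$.

Each user independently draws a probability vector $\theta\in\mathbb R^K$ from an unknown prior $\pi$. Given $\theta$, she produces $N$ independent words with

$$\Pr(w\mid\theta)=\mu_w(\boldsymbol\sigma\theta)_w .$$

This is the model of DIS. As there, answers are conditionally independent even when a pair is repeated.

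**Definition 1.** Let $d_{kl}$ be the $\mu$-probability of a pair that $\sigma^k$ and $\sigma^l$ order differently. The rankings are *$\Delta$-spaced* if $d_{kl}\ge\Delta$ for all $k\ne l$.

**Definition 2.** The prior is *$(\gamma,\eta)$-loyal* if $\pi(\theta_k\ge1-\eta)\ge\gamma$ for every $k$.

For uniform $\mu$, $d_{kl}$ is the normalized Kendall distance. When $\eta<1/2$ the events in Definition 2 are disjoint, so $K\le1/\gamma$. Both conditions hold in standard examples.

**Lemma 1.** *(a) For uniform $\mu$, any $K\le e^{Q/25}$ independent uniform rankings are $\frac14$-spaced with probability $1-e^{-\Omega(Q)}$.*

*(b) A Dirichlet prior with mean $a$ and concentration $\alpha_0\le1$ is $(\eta^{\alpha_0}\min_ka_k,\ \eta)$-loyal for every $\eta\in(0,1)$.*

## 4 A Geometric View of Loyalty

Throughout this section the rankings are $\Delta$-spaced and the prior is $(\gamma,\Delta/32)$-loyal. Fix an estimate $\hat\mu$ of $\mu$ with

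$$\mu_w\le\hat\mu_w\le e^{\Delta/100}\mu_w\quad\text{for all }w.\tag{1}$$

Encode an observed word $w$ as $x=e_w/\sqrt{\hat\mu_w}\in\mathbb R^W$, and set

$$u(\theta)=\mathbb E[x\mid\theta],\qquad \kappa(\theta,\theta')=\langle u(\theta),u(\theta')\rangle .$$

When $\hat\mu=\mu$, $\kappa$ is the probability that two users give the same answer on a random pair. Every ranking then lies on the unit sphere, and mixing moves a user into the interior. High powers of $\kappa$ therefore suppress the mixed users. Define the disjoint *cores* $\mathcal C_k=\{\theta:\theta_k\ge3/4\}$.

**Lemma 2.** *We have $\mathbb E[xx^\top\mid\theta]\preceq I$ and $0\le\kappa\le1$. Moreover:*

*(a) $\kappa(\theta,\theta')\le1-\Delta/4$ unless $\theta$ and $\theta'$ lie in a common core;*

*(b) $\kappa(\theta,\theta')\ge e^{-\Delta/12}$ if $\theta_k,\theta'_k\ge1-\Delta/32$ for some $k$.*

*Proof.* The matrix $\mathbb E[xx^\top\mid\theta]$ is diagonal with entries $\mu_w(\boldsymbol\sigma\theta)_w/\hat\mu_w\le1$. Put

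$$\alpha=\sum_w\mu_w(\boldsymbol\sigma\theta)_w(\boldsymbol\sigma\theta')_w=1-\sum_{k,l}\theta_k\theta'_l\,d_{kl}.$$

By (1), $e^{-\Delta/100}\alpha\le\kappa\le\alpha$. Since $\Delta\le d_{kl}\le1$ for $k\ne l$,

$$\langle\theta,\theta'\rangle\le\alpha\le1-\Delta\,(1-\langle\theta,\theta'\rangle).$$

If one of the two vectors lies in no core, then $\langle\theta,\theta'\rangle\le3/4$. If $\theta\in\mathcal C_k$ and $\theta'$ lies in another core, then $\langle\theta,\theta'\rangle\le\theta'_k+(1-\theta_k)\le1/2$. This proves (a). For (b),

$$\kappa\ge e^{-\Delta/100}(1-\Delta/32)^2\ge e^{-\Delta/100-2\Delta/31}\ge e^{-\Delta/12}.\qquad\square$$

We turn this structure into a test of whether some ranking agrees with every word in a set $S$. For a self-adjoint $X$, write $X=X_+-X_-$ for its positive and negative parts, and $\|X\|$ for its operator norm. Given self-adjoint Hilbert–Schmidt operators $H$ and $(H_w)_w$, define

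$$\operatorname{score}(S)=\Big\|\Big(H-2\sum_{w\in S}(H_w)_-\Big)_+\Big\|.\tag{2}$$

Fix an integer $t\ge1$. Let $\mathcal K$ be the integral operator on $L^2(\pi)$ whose kernel equals $\kappa^t$ on $\bigcup_k\mathcal C_k\times\mathcal C_k$ and zero elsewhere. Let $v_w$ denote the function $2(\boldsymbol\sigma\theta)_w-1\in[-1,1]$, and also multiplication by it.

**Lemma 3.** *Take $H=\mathcal K^2$ and $H_w=\mathcal Kv_w\mathcal K$. If some ranking agrees with all of $S$, then $\operatorname{score}(S)\ge\tau:=\gamma^2e^{-\Delta t/6}$. Otherwise $\operatorname{score}(S)=0$.*

*Proof.* All the operators are direct sums over the spaces $L^2(\mathcal C_k,\pi)$ and vanish on their complement. Let $\mathcal K_k$ be the $k$-th block of $\mathcal K$.

If $\sigma^k$ agrees with $w$, then $v_w\ge1/2$ on $\mathcal C_k$, so $(\mathcal K_kv_w\mathcal K_k)_-=0$. Otherwise $v_w\le-1/2$ there, so $(\mathcal K_kv_w\mathcal K_k)_-\succeq\mathcal K_k^2/2$. Hence block $k$ of the operator inside (2) equals $\mathcal K_k^2$ if $\sigma^k$ agrees with all of $S$, and is negative semidefinite otherwise.

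Finally, test $\mathcal K_k$ on the normalized indicator of $\{\theta_k\ge1-\Delta/32\}$. Lemma 2(b) gives $\|\mathcal K_k\|\ge\gamma e^{-\Delta t/12}$. $\square$

**Lemma 4.** *If $H$ and each $H_w$ change by at most $a$ in Hilbert–Schmidt norm, then $\operatorname{score}(S)$ changes by at most $(1+2|S|)a$.*

*Proof.* The operator $X_-$ is the Hilbert–Schmidt projection of $-X$ onto the convex cone of positive semidefinite operators. So $X\mapsto X_-$ is 1-Lipschitz in that norm. The map $X\mapsto\|X_+\|$ is 1-Lipschitz in operator norm. $\square$

## 5 Algorithm and Analysis

The operator $\mathcal K$ acts on functions of the hidden $\theta$, so Lemma 3 cannot be used directly. There are two obstacles.

First, the natural feature for $\kappa^t$ is $u^{\otimes t}$, which has $W^t$ coordinates. Algorithm 2 compresses it one factor at a time. The inequality $\mathbb E[xx^\top\mid\theta]\preceq I$ survives tensor products and orthogonal projections, so the noise does not grow with the order.

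Second, $t$ may exceed $N$. We therefore replace $\kappa^t$ by a polynomial of lower degree in $\kappa^b$, where the block length $b$ is as large as $N$ permits.

The parameters are

$$b=\Big\lfloor\min\Big\{\frac1\Delta,\frac{\Delta N^2}{(200L)^2}\Big\}\Big\rfloor,\quad s=\Big\lceil\frac{100L}{\Delta b}\Big\rceil,\quad t=bs,\quad d=\Big\lfloor\frac{80L}{\sqrt{\Delta b}}\Big\rfloor,\quad n=bd,$$

$$\varepsilon=\frac{\gamma\tau}{200},\quad r=\Big\lceil\frac{3\cdot9^dn^2}{\varepsilon^2}\Big\rceil,\quad D=(d+1)r,\quad\lambda=(d+1)3^d,\quad\zeta=\frac{\varepsilon^2}{D\lambda^4}.$$

Let $T_j$ be the Chebyshev polynomials and $Y$ a sum of $s$ independent uniform signs. Define coefficients $c_0,\dots,c_d$ by

$$\sum_{i=0}^dc_iy^i=\mathbb E\big[T_{|Y|}(y)\,\mathbf 1\{|Y|\le d\}\big].\tag{3}$$

All matrix expectations below are estimated by the truncated average of Proposition 1 in the supplement, and then symmetrized.

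> **Algorithm 1: Recovery from Loyal Users**
>
> *Input:* comparisons; parameters $\Delta,\gamma,\mu_{\min},\delta$.
>
> 1. From a first batch of users, compute $\hat\mu$ satisfying (1).
> 2. Build the feature $Z$ (Algorithm 2).
> 3. Estimate $\hat H$ and $(\hat H_w)_w$ (Algorithm 3).
> 4. Read off the rankings (Algorithm 4).

> **Algorithm 2: Build Features**
>
> 1. Set $z_0=1$. For $j=1,\dots,n$, using a fresh batch of users:
>    - Compute $y=z_{j-1}\otimes x_j$ from a user's first $j$ words, and $y'$ in the same way from her next $j$ words.
>    - Estimate $\mathbb E[yy'^\top]$ within $1/r$ in operator norm.
>    - Let the columns of $V_j$ be the top $r$ orthonormal eigenvectors of the estimate, or all of them if there are fewer.
>    - Define $z_j=V_j^\top(z_{j-1}\otimes x_j)$, a function of $j$ words.
> 2. Return the stacked feature $Z=(z_0,z_b,z_{2b},\dots,z_{db})/\sqrt{d+1}$. Let $\Lambda$ be diagonal, with value $(d+1)c_i$ on the coordinates of $z_{ib}$.

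> **Algorithm 3: Estimate Test Matrices**
>
> 1. For each user in a fresh batch, compute $Z$ from words $1,\dots,n$ and $Z'$ from words $n+1,\dots,2n$.
> 2. Let $\hat G$ estimate $\mathbb E[ZZ'^\top]$ within $\zeta$.
> 3. For each word $w$, take the users whose comparison $2n+1$ is on the pair of $w$. Let $\chi=1$ if its outcome is $w$, and $\chi=-1$ otherwise. Let $\hat G_w$ estimate $\mathbb E[\chi ZZ'^\top]$ for these users within $\zeta$.
> 4. With $F=(\hat G_+)^{1/2}\Lambda$, return $\hat H=F\hat GF^\top$ and $\hat H_w=F\hat G_wF^\top$.

> **Algorithm 4: Read Off Rankings**
>
> Say that $S$ *passes* if its score (2), computed from $\hat H$ and $\hat H_w$, exceeds $\tau/2$.
>
> 1. Start with the list $\{\emptyset\}$.
> 2. For each $\{i,j\}\in\mathcal E$ and each $S$ in the current list: if $S\cup\{(i,j)\}$ and $S\cup\{(j,i)\}$ both pass, replace $S$ by these two sets. Stop with failure if the list exceeds $1/\gamma$ sets.
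> 3. For each final $S$, output the column whose entry at $w$ is $1$ exactly when $S\cup\{w\}$ passes.

Below, $C$ denotes an absolute constant. Running times count arithmetic operations and symmetric eigendecompositions.

**Theorem 1 (random pairs).** *Let $\Delta,\gamma\in(0,1]$, $\delta\in(0,1)$ and $L=\ln(2/\gamma)$. Suppose that the rankings are $\Delta$-spaced, the prior is $(\gamma,\Delta/32)$-loyal, and $N\ge200L/\sqrt\Delta$. Then Algorithm 1 outputs $\boldsymbol\sigma$ exactly, up to the order of its columns, with probability at least $1-\delta$. It uses at most*

$$M=\frac{\ln(Q/\delta)}{\mu_{\min}}\Big(\frac{2}{\gamma\Delta}\Big)^{C}\exp\Big(\frac{CL^2}{\Delta N}\Big)$$

*users and time polynomial in $M$. It does not need to know $K$, $\mu$ or $\pi$.*

For $N\ge200L/\Delta$ the exponential factor is polynomial in $2/\gamma$. For uniform pairs, the dependence on the number of items is $Q^2\log Q$.

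**Remark.** The population may also contain users outside the model. Suppose each answers independently according to her own arbitrary table of pairwise probabilities, and contradicts herself on a repeated random pair with probability at least $\Delta/2$. Then $\|u\|\le\sqrt{1-\Delta/2}\le1-\Delta/4$ for such a user. Assigning these users to no core preserves Lemma 2, and the proof is otherwise unchanged, with $\gamma$ measured in the whole population.

A learner that chooses the pairs can create the spacing itself.

**Theorem 2 (chosen pairs).** *Let $\sigma^1,\dots,\sigma^K$ be any distinct rankings, and let the prior be $(\gamma,1/(32K))$-loyal, with $K$ and $\gamma$ known. Suppose the learner chooses $N\ge200\sqrt K\,L$ comparisons for each user, with repeats allowed. Then all the rankings can be recovered with probability at least $1-\delta$ from*

$$M=Q\ln^2(Q/\delta)\,(2/\gamma)^C\exp(CKL^2/N)$$

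*users, in time polynomial in $M$.*

## 6 Lower Bounds

The obstruction is that a mixture of several rankings can behave exactly like a slightly noisy follower of a ranking that is absent.

**Theorem 3.** *Let $\Delta\le1/8$, $\gamma\le\Delta/2$ and $Q\ge2/\Delta$, and let $\mu$ be uniform. There are two models with the same number $K\le1+1/\Delta$ of rankings but different sets of rankings, both $\Delta$-spaced and $(\gamma,0)$-loyal, with properties (a) and (b) below. These hold even if each user's $N$ pairs are chosen adaptively.*

*(a) If $N\le L/(15\sqrt\Delta)$, the observations have the same law under both models.*

*(b) For every $N$, a learner that uses $M$ users and is correct with probability $2/3$ under both models must have*

$$MN\ge\frac16\exp\Big(\frac{L^2}{450\,\Delta N}\Big).$$

*Furthermore:*

*(c) The same two sets of rankings admit $(\gamma,4\Delta)$-loyal priors with full-rank second moments under which the observations have the same law for every $N$.*

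*(d) For odd $K\ge9$, $Q\ge K$ and $\gamma\le1/(2K)$, there are two $(\gamma,0)$-loyal models with different sets of $K$ distinct rankings for which (a) and (b) hold with $1/K$ in place of $\Delta$.*

Take $Q=\lceil2/\Delta\rceil$ in (b), so that every model parameter is polynomial in $1/\gamma$. If $N=o(L/\Delta)$, the number of users must then be superpolynomial. Hence the order $L/\Delta$ in Theorem 1 is optimal for polynomial learning. Part (c) shows that the tolerance $\Delta/32$ is optimal up to a constant factor. It also shows that the full-rank condition of DIS cannot replace loyalty.

Our constants are not optimized, and the polynomial in Theorem 1 has high degree. The result determines what is possible in polynomial time and makes no claim of practical efficiency. Noisy components, such as Mallows models, are not covered.

---

# Supplementary Material

## A. On the generative model

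*Proof of Lemma 1.* (a) The number of inversions of a uniform permutation is a sum of independent variables, uniform on $\{0,\dots,j\}$ for $j=1,\dots,Q-1$. Hoeffding's inequality gives

$$\Pr(d_{kl}<1/4)\le\exp\Big(-\frac{2\big(\binom Q2/4\big)^2}{\sum_{j<Q}j^2}\Big)\le e^{-3(Q-1)/32}.$$

A union bound over $k,l$ finishes the proof, since $2/25<3/32$.

(b) The case $K=1$ is trivial. Otherwise $\theta_k$ has the law $\mathrm{Beta}(f,g)$ with $f=\alpha_0a_k$ and $g=\alpha_0-f$. Since $y^{f-1}\ge1$ on $(0,1]$,

$$\Pr(\theta_k\ge1-\eta)\ge\frac{\eta^g}{g\,B(f,g)}=\eta^g\,\frac f{f+g}\cdot\frac{\Gamma(f+g+1)}{\Gamma(f+1)\Gamma(g+1)}\ge\eta^{\alpha_0}a_k .$$

The last step uses the log-convexity of $\Gamma$. $\square$

## B. Proof of Theorem 1

### B.1 Outline

We first show that the features of Algorithm 2 reproduce the kernel of $\mathcal K$ in $L^2(\pi\otimes\pi)$. The exact versions of the matrices in Algorithm 3 are then isometric copies of operators close to those of Lemma 3. Lemma 4 makes every test in Algorithm 4 correct.

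### B.2 Useful propositions

We use two standard results.

- **Matrix Bernstein** (Tropp, 2012, Theorem 1.6). Let $X_i$ be independent centered $p\times p$ matrices with $\|X_i\|\le R$. Suppose $\|\sum_i\mathbb EX_iX_i^\top\|$ and $\|\sum_i\mathbb EX_i^\top X_i\|$ are at most $v$. Then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge a\Big)\le2p\exp\Big(-\frac{a^2/2}{v+Ra/3}\Big).$$
- **Square roots** (Bhatia, 1997, Theorem X.1.1). For positive semidefinite $X,X'$, we have $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$.

**Proposition 1.** *Let $y,y'\in\mathbb R^p$ be independent given $\theta$, with $\mathbb E[yy^\top\mid\theta]\preceq I$ and $\mathbb E[y'y'^\top\mid\theta]\preceq I$. Let $0<\xi\le1$. Replace each vector by zero if its norm exceeds $4\sqrt p/\xi$, obtaining $\bar y,\bar y'$. The average of $\bar y\bar y'^\top$ over at least $60p\,\xi^{-3}\ln(2p/\delta')$ independent copies is within $\xi$ of $\mathbb E[yy'^\top]$ in operator norm, with probability at least $1-\delta'$.*

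*Proof.* Given $\theta$, Markov's inequality bounds the probability of truncating $y$ by $\xi^2/16$. Cauchy–Schwarz, applied along each unit direction, gives

$$\|\mathbb E[y-\bar y\mid\theta]\|\le\xi/4,\qquad\|\mathbb E[y\mid\theta]\|\le1,\qquad\|\mathbb E[\bar y\mid\theta]\|\le1 .$$

The same holds for $y'$. By conditional independence, the bias of the estimator is at most $\xi/2$.

The centered summands have norm at most $32p/\xi^2$, and each contributes at most $p$ to the variance parameter. For $m$ copies, matrix Bernstein bounds the probability of a deviation above $\xi/2$ by $2p\exp(-m\xi^3/(51p))$. $\square$

**Proposition 2.** *If $N\ge200L/\sqrt\Delta$, then:*

*(a) $b\ge1$ and $2n+1\le N$;*

*(b) $e^{-\Delta t/4}\le\varepsilon$ and $\ln(2/\varepsilon)\le30L$;*

*(c) $|y^s-\sum_ic_iy^i|\le\varepsilon$ on $[-1,1]$, and $\sum_i|c_i|\le3^d$;*

*(d) $d=O(L+L^2/(\Delta N))$.*

*Proof.* (a) Both terms in the minimum defining $b$ are at least $1$. Also $n\le80L\sqrt{b/\Delta}\le0.4N$ and $N\ge5$.

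(b) Since $\Delta b\le1$, we have $100L\le\Delta t\le100L+1$. Thus $e^{-\Delta t/12}\le(\gamma/2)^8\le\gamma^3/200$, which is the first claim. Using $L\ge\ln2$,

$$\ln(2/\varepsilon)=\ln400+3\ln(1/\gamma)+\Delta t/6\le30L .$$

(c) The identity $\mathbb E\cos(Y\omega)=\cos^s\omega$ gives $y^s=\mathbb E\,T_{|Y|}(y)$. The error in (3) is therefore at most $\Pr(|Y|>d)\le2e^{-d^2/(2s)}$. We have $d\ge78.5L/\sqrt{\Delta b}$ and $s\le102L/(\Delta b)$. Hence $d^2/(2s)\ge30L$, and (b) applies. The recurrence $T_{j+1}=2yT_j-T_{j-1}$ bounds the sum of the absolute coefficients of $T_j$ by $3^j$.

(d) Rounding loses at most a factor of two in $b$. So $\Delta b\ge\frac12\min\{1,(\Delta N/(200L))^2\}$, and the bound on $d$ follows. $\square$

In B.3 and B.4 we assume that (1) holds and that every estimate has its stated accuracy. Expectations are over a fresh user, with $\hat\mu$ and the $V_j$ fixed.

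### B.3 Accuracy of Algorithm 2

Let $\phi_j(\theta)=\mathbb E[z_j\mid\theta]$ and $k_j(\theta,\theta')=\langle\phi_j(\theta),\phi_j(\theta')\rangle$. Write $\|\cdot\|_2$ for the norm of $L^2(\pi\otimes\pi)$. It equals the Hilbert–Schmidt norm of the corresponding integral operator.

**Proposition 3.** *For $0\le j\le n$,*

$$\mathbb E[z_jz_j^\top\mid\theta]\preceq I,\qquad\|\phi_j(\theta)\|\le1,\qquad\|\kappa^j-k_j\|_2\le j\sqrt{3/r}.$$

*Proof.* The case $j=0$ is immediate. Given $\theta$, the vectors $z_{j-1}$ and $x_j$ are independent. By induction and Lemma 2, $y=z_{j-1}\otimes x_j$ has conditional second moment at most $I\otimes I$. The same bound passes to $z_j=V_j^\top y$, and it implies $\|\phi_j\|\le1$.

Put $\psi(\theta)=\phi_{j-1}(\theta)\otimes u(\theta)$, so that $\phi_j=V_j^\top\psi$. The matrix estimated in round $j$ is $\Sigma=\mathbb E[\psi\psi^\top]$. It is positive semidefinite with trace at most $1$, so its $(r+1)$-th eigenvalue is at most $1/r$. The $(r+1)$-th eigenvalue of its estimate is then at most $2/r$. With $P=I-V_jV_j^\top$, we get

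$$\|P\Sigma P\|\le3/r,\qquad\|P\Sigma P\|_F^2\le\|P\Sigma P\|\operatorname{tr}\Sigma\le3/r .$$

These bounds are trivial if all eigenvectors are kept, since then $P=0$. Now

$$(k_{j-1}\kappa-k_j)(\theta,\theta')=\langle P\psi(\theta),P\psi(\theta')\rangle ,$$

and the $L^2(\pi\otimes\pi)$ norm of the right side is exactly $\|P\Sigma P\|_F$. Since $|\kappa|\le1$,

$$\|\kappa^j-k_j\|_2\le\|\kappa^{j-1}-k_{j-1}\|_2+\sqrt{3/r}.\qquad\square$$

Let $\Phi(\theta)=\mathbb E[Z\mid\theta]$. For a vector $a$ with blocks $a_0,\dots,a_d$, Minkowski's inequality gives

$$\mathbb E[\langle a,Z\rangle^2\mid\theta]\le\frac{(\sum_i\|a_i\|)^2}{d+1}\le\|a\|^2 .$$

Thus $\mathbb E[ZZ^\top\mid\theta]\preceq I$ and $\|\Phi\|\le1$. The dimension of $Z$ is at most $D$, and $\|\Lambda\|\le\lambda$.

Let $\tilde{\mathcal K}$ be the integral operator with kernel $\Phi(\theta)^\top\Lambda\Phi(\theta')=\sum_ic_ik_{ib}(\theta,\theta')$. We compare it with $\mathcal K$ in three steps:

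1. By Proposition 3, its kernel is within $3^dn\sqrt{3/r}\le\varepsilon$ of $\sum_ic_i\kappa^{ib}$ in $\|\cdot\|_2$.
2. By Proposition 2(c) with $y=\kappa^b$, that sum is uniformly within $\varepsilon$ of $\kappa^t$.
3. By Lemma 2(a) and Proposition 2(b), $\kappa^t$ is uniformly within $\varepsilon$ of the kernel of $\mathcal K$.

Therefore

$$\|\tilde{\mathcal K}-\mathcal K\|_{HS}\le3\varepsilon.\tag{4}$$

### B.4 Correctness of Algorithms 3 and 4

**Proposition 4.** *For every set $S$ of at most $K$ words, $S$ passes if and only if some ranking agrees with all of $S$.*

*Proof.* Note that $1+2|S|\le3/\gamma$.

*Step 1: replacing $\mathcal K$ by $\tilde{\mathcal K}$.* We have $\|\mathcal K\|\le1$. For any function $v$ with $|v|\le1$, (4) gives

$$\|\tilde{\mathcal K}v\tilde{\mathcal K}-\mathcal Kv\mathcal K\|_{HS}\le3\varepsilon(2+3\varepsilon)\le7\varepsilon .$$

By Lemma 4, this replacement changes the score by at most $21\varepsilon/\gamma$.

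*Step 2: passing to matrices.* The pair drawn in comparison $2n+1$ is independent of $\theta$ and of the earlier words. So Algorithm 3 estimates

$$G=\mathbb E[\Phi\Phi^\top],\qquad G_w=\mathbb E[v_w\Phi\Phi^\top].$$

Define $A:L^2(\pi)\to\mathbb R^{\dim Z}$ by $Ag=\mathbb E[g\Phi]$. Then

$$AA^*=G,\qquad Av_wA^*=G_w,\qquad A^*\Lambda A=\tilde{\mathcal K}.$$

Write the polar decomposition as $A=G^{1/2}U$, where $U^*$ is an isometry on the range of $G$ and vanishes on its orthogonal complement. Set

$$H^\circ=G^{1/2}\Lambda G\Lambda G^{1/2},\qquad H_w^\circ=G^{1/2}\Lambda G_w\Lambda G^{1/2}.$$

Then $\tilde{\mathcal K}^2=U^*H^\circ U$ and $\tilde{\mathcal K}v_w\tilde{\mathcal K}=U^*H^\circ_wU$. These matrices are supported on the range of $G$. On such matrices, $X\mapsto U^*XU$ is linear and preserves positive parts, negative parts and norms. Hence $(H^\circ,H_w^\circ)$ gives exactly the same scores as $(\tilde{\mathcal K}^2,\tilde{\mathcal K}v_w\tilde{\mathcal K})$.

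*Step 3: sampling error.* The matrices $G$ and $G_w$ have norm at most $1$, and their estimates have norm at most $2$. Since $\hat G\succeq-\zeta I$, we have $\|\hat G_+-G\|\le2\zeta$. Hence $\|(\hat G_+)^{1/2}-G^{1/2}\|\le\sqrt{2\zeta}$. Replacing the three estimated factors one at a time,

$$\|\hat H_w-H_w^\circ\|\le\lambda^2\big(4\sqrt\zeta+\sqrt2\,\zeta+\sqrt{2\zeta}\big)\le7\lambda^2\sqrt\zeta .$$

The Frobenius error is at most $7\lambda^2\sqrt{D\zeta}=7\varepsilon$. The same bound holds for $\hat H$. By Lemma 4, the score changes by at most another $21\varepsilon/\gamma$.

The computed score is thus within $42\varepsilon/\gamma=0.21\tau$ of the score in Lemma 3. That score is either $0$ or at least $\tau$, so the threshold $\tau/2$ decides correctly. $\square$

For a set $S$ in the list of Algorithm 4, call the rankings that agree with all of $S$ its *class*. By Proposition 4 and induction, three properties hold after each pair is processed:

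- The classes are nonempty and partition the rankings.
- Rankings in one class agree on all pairs processed so far.
- Each $|S|$ is smaller than the number of classes.

The third property ensures that every tested set has at most $K$ words. The rankings are distinct on $\mathcal E$, so all final classes are singletons. Step 3 of Algorithm 4 then outputs each column of $\boldsymbol\sigma$ exactly once.

### B.5 Sample and computational complexity

Allow failure probability $\delta'=\delta/(4(n+W))$ for each estimate and each use of a Chernoff bound.

- **The estimate $\hat\mu$.** With $O(\mu_{\min}^{-1}\Delta^{-2}\ln(2/\delta'))$ users, each empirical pair frequency is within a factor $e^{\pm\Delta/200}$ of its mean. Multiplying by $e^{\Delta/200}$ gives (1).
- **Algorithm 2.** Condition on the earlier batches. The proof of Proposition 3 shows that Proposition 1 applies with $p\le rW$ and $\xi=1/r$. Each of the $n$ rounds needs $O(Wr^4\ln(2rW/\delta'))$ users.
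- **Algorithm 3.** Proposition 1 applies to $(Z,Z')$ and to $(Z,\chi Z')$, with $p\le D$ and $\xi=\zeta$. By a Chernoff bound, a batch of $O(\mu_{\min}^{-1}D\zeta^{-3}\ln(2D/\delta'))$ users supplies enough samples for every pair.

A union bound gives total failure probability at most $\delta$. By Proposition 2 and $n\le d/\Delta$, each of $n,r,D,1/\zeta$ is at most

$$\big(2/(\gamma\Delta)\big)^{O(1)}\exp\big(O(L^2/(\Delta N))\big).$$

Together with $W\le2/\mu_{\min}$, this gives the stated number of users. All matrices have dimension at most $\max\{rW,D\}$, and Algorithm 4 computes $O(W/\gamma)$ scores. The running time is therefore polynomial in $M$. $\square$

## C. Proof of Theorem 2

We process one pair at a time. Group the rankings into classes according to their answers on the pairs processed so far. We maintain the answers of each class, and a set $J$ of processed pairs that distinguishes the classes. The size of $J$ stays below the number of classes. Initially there is one class and $J=\emptyset$.

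To process a new pair $e$, draw the users' pairs uniformly from $\mathcal E=J\cup\{e\}$. This set has at most $K$ elements. Merge rankings that coincide on $\mathcal E$, adding their weights in $\theta$. The merged model is $1/K$-spaced and $(\gamma,1/(32K))$-loyal, and has $\mu_{\min}\ge1/K$.

Theorem 1 with $\Delta=1/K$ returns all answer patterns on $J\cup\{e\}$. Since $J$ identifies the classes, this tells us which answers to $e$ occur in each class. If any class splits, we add $e$ to $J$. The invariants are preserved.

To choose the pairs, run a fixed merge sort for each class, answering its queries from the recorded answers of that class. Whenever a run asks for an unprocessed pair, process that pair and restart the runs. Each processed pair occurs in the merge sort transcript of a true ranking. So at most $KQ\lceil\log_2Q\rceil$ pairs are processed, and we stop with failure if this budget is exceeded. When all runs finish, each class determines a full ranking, and these are exactly $\sigma^1,\dots,\sigma^K$.

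Give each call to Theorem 1 fresh users and failure probability $\delta/(KQ\lceil\log_2Q\rceil)$. The bound on $M$ follows from $K\le1/\gamma$. $\square$

## D. Proof of Theorem 3

For parts (a)–(c), let $q=\lfloor1/(2\Delta)\rfloor$. For part (d), let $q=(K-1)/2$ and $\Delta=1/K$. In both cases

$$q\ge4,\qquad q\ge\frac1{4\Delta},\qquad\gamma\le\frac1{4q}\le\frac1{16}.$$

### D.1 The rankings

Choose integers $1=a_0<a_1<\dots<a_q=Q$. Let $\iota$ be the ranking $1,2,\dots,Q$. For $1\le k\le q$, let $\rho_k$ list $a_k,a_k-1,\dots,a_{k-1}+1$ first, followed by the remaining items in increasing order. The pairs that $\rho_k$ inverts relative to $\iota$ are exactly

$$B_k=\{\{i,j\}:i<j,\ a_{k-1}<j\le a_k\}.$$

These blocks partition all pairs. A bar will denote reversal.

Both models contain the $2q$ *common* rankings $\rho_1,\dots,\rho_q,\bar\rho_1,\dots,\bar\rho_q$. Model A also contains $\iota$, and model B also contains $\bar\iota$. The inversion sets of all these rankings are distinct unions of blocks.

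For (d), any choice of the $a_k$ works. For (a)–(c), let $a_k$ be the least positive integer with $\binom{a_k}2\ge\frac kq\binom Q2$. Since $Q\ge4q$,

$$|B_k|\ge\frac1q\binom Q2-(Q-1)\ge\frac1{2q}\binom Q2\ge\Delta\binom Q2 .$$

So both models are $\Delta$-spaced.

Say that a user has *rate* $p$ if she inverts every pair with the same probability $p$. The uniform mixture of the $\rho_k$ has rate $1/q$, and that of the $\bar\rho_k$ has rate $1-1/q$. Both models can therefore realize every rate in $\mathcal I=[1/q,\,1-1/q]$. A user loyal to $\iota$ has rate $0$, and one loyal to $\bar\iota$ has rate $1$.

### D.2 The priors

Let $h=\lfloor\frac13\sqrt q\,\ln\frac1{4\gamma}\rfloor$. Since $\gamma\le1/16$, we have $\ln\frac1{4\gamma}\ge0.4L$. Hence

$$h+1>\frac{\sqrt q}3\ln\frac1{4\gamma}\ge\frac L{15\sqrt\Delta}.\tag{5}$$

Let $p_0<\dots<p_h$ be the extremal points of $T_h$ on $[-1,1]$, mapped affinely onto $\mathcal I$. If $h=0$, take any one point of $\mathcal I$. Let $\ell_0,\dots,\ell_h$ be the Lagrange basis for these nodes. The numbers $\ell_i(0)$ alternate in sign, as do the values of the rescaled $T_h$ at the nodes. Therefore

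$$T:=\sum_i|\ell_i(0)|=T_h\Big(\frac q{q-2}\Big)\le e^{3h/\sqrt q}\le\frac1{4\gamma}.$$

Here we used $\operatorname{arccosh}(1+\frac2{q-2})\le2/\sqrt{q-2}\le3/\sqrt q$.

Write $[p]$ for the point mass at $p$. The signed measure $\nu=[0]-\sum_i\ell_i(0)[p_i]$ annihilates all polynomials of degree at most $h$. Its positive and negative parts each have mass $(1+T)/2$. Let $\nu'$ be its reflection under $p\mapsto1-p$, and put

$$\nu_A=\frac{\nu_++\nu'_-}{1+T},\qquad\nu_B=\frac{\nu_-+\nu'_+}{1+T}.$$

These are probability measures on $\{0\}\cup\mathcal I$ and $\mathcal I\cup\{1\}$ respectively. Their first $h$ moments agree, and

$$\nu_A(\{0\})=\nu_B(\{1\})=\frac1{1+T}\ge2\gamma .$$

In each model, with probability $1/2$ a user is loyal to a uniformly chosen common ranking. Otherwise her rate is drawn from $\nu_A$ or $\nu_B$ respectively. Both priors are $(\gamma,0)$-loyal.

### D.3 Parts (a), (b) and (d)

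Give the learner the following record for each user. For a user of the first kind, reveal her ranking. For a user of the second kind, with rate $p$, reveal $N$ independent Bernoulli$(p)$ bits. The $j$-th bit says whether her $j$-th answer inverts $\iota$, whichever pair is asked. Any adaptive interaction can be simulated from these independent records, so it suffices to compare their laws.

For $E\subseteq\{0,1\}^N$, let $P(p)=\sum_{y\in E}p^{|y|}(1-p)^{N-|y|}$. This polynomial has degree at most $N$. If $N\le L/(15\sqrt\Delta)$, then $N\le h$ by (5). So $P$ has the same integral under $\nu_A$ and $\nu_B$, which proves (a).

For general $N$, expand

$$P(\sin^2(\omega/2))=\sum_{|j|\le N}\beta_je^{\mathrm ij\omega},\qquad\beta_j=\beta_{-j}.$$

For complex $\omega$, the left side has modulus at most

$$\big(|\sin(\omega/2)|^2+|\cos(\omega/2)|^2\big)^N=\cosh^N(\operatorname{Im}\omega)\le e^{N(\operatorname{Im}\omega)^2/2}.$$

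Computing $\beta_j$ along the line $\operatorname{Im}\omega=-j/N$ gives $|\beta_j|\le e^{-j^2/(2N)}$.

The terms with $|j|\le h$ form a polynomial of degree at most $h$ in $p$, so their integrals under $\nu_A$ and $\nu_B$ agree. The remaining terms sum to at most $2Ne^{-(h+1)^2/(2N)}$ in absolute value on $[0,1]$. Users of the second kind have probability $1/2$. The two laws of one record are thus within total variation distance $2Ne^{-(h+1)^2/(2N)}$.

A learner that is correct with probability $2/3$ under both models needs total variation at least $1/3$ between the laws of its $M$ records. Hence

$$2MNe^{-(h+1)^2/(2N)}\ge1/3 ,$$

and (5) gives (b). With the second choice of $q$, the same argument gives (d).

### D.4 Part (c)

Keep half of the users loyal to the common rankings. Give a quarter of the users rate $1/q$ and a quarter rate $1-1/q$. The observations then have the same law in both models for every $N$, however these rates are realized.

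In model A, realize rate $1/q$ by putting weight $1-\frac1{q-1}$ on $\iota$ and spreading the rest uniformly over the $\bar\rho_k$. Realize rate $1-1/q$ by the uniform mixture of the $\bar\rho_k$. In model B use the reversed construction.

Since $q-1\ge\frac1{2\Delta}-2\ge\frac1{4\Delta}$, both priors are $(\gamma,4\Delta)$-loyal. The support of each prior spans $\mathbb R^K$, so both second moments have full rank. $\square$
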